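# An Oracle-Efficient Fair Learning Framework with Near-Optimal Cost of Demographic Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Liu, Wang and Lan proposed leaving demographic data with a third party and turning standard learners into private fair learners. We ask how much such a conversion must lose. Consider $n$ records, a binary class of VC dimension $d$, and $(\varepsilon,\delta)$-differential privacy. The general methods we know of either lose order $\sqrt{d/(\varepsilon n)}$ or more, or enumerate exponentially many hypotheses.

We give a conversion that makes polynomially many calls to an exact, non-private weighted classification oracle. The third party sees the features and labels, and $\delta>0$. For a constant number of fairness constraints, the output is a randomized classifier whose excess training error and fairness violation are $\tilde O(d/(\varepsilon n))$. For small $\varepsilon$ and $\delta\le\varepsilon$, this is optimal up to logarithmic factors for every class with $d\ge4$, even among inefficient algorithms.

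The main tool is a general selection theorem. On a finite set of unit vectors, an optimizer that accepts linear perturbations suffices to match the accuracy of the exponential mechanism up to logarithmic factors. As a further consequence, public unlabeled data allow oracle-efficient learning to accuracy $\alpha$, with whole-record privacy, from $\tilde O(d/\alpha^2+d/(\alpha\varepsilon))$ private records.

## I. Introduction

Removing demographic bias from a model usually requires demographic data, and these are among the data that people most want protected. Hu et al. [1] address this conflict by splitting the records. A data center keeps the features and labels, while a third party keeps the demographics and reports which random hypotheses are fair. The center then runs a standard learner on the span of those hypotheses.

The appeal of this proposal is that it reuses existing learners. However, it has no formal privacy guarantee, and answers to fairness queries can reveal demographics [2]. Its analysis also does not compare the output with the best fair model. The underlying question therefore remains: *can an ordinary learner be made fair and private, efficiently, while losing no more than privacy itself requires?*

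Differential privacy [3] makes the question precise. The exponential mechanism [4] selects among all labelings of the sample with error $\tilde O(d/(\varepsilon n))$ [5], but there may be about $n^d$ labelings to enumerate. Randomizing the demographics of a subsample lets us call an ordinary learner, but costs order $\sqrt{d/(\varepsilon n)}$.

In this paper, we obtain the first rate using only an ordinary learner, modeled as an exact weighted classification oracle. We assume nothing about the binary class beyond its VC dimension. With a constant number of fairness constraints, accuracy $\alpha$ on the population then needs
$$\tilde O\big(d/\alpha^2+d/(\alpha\varepsilon)\big)$$
records, in place of $d/(\alpha^2\varepsilon)$. Up to logarithmic factors, privacy is free whenever $\varepsilon\ge\alpha$.

As in [1], the third party works with random hypotheses and their linear combinations. Here it generates them by running the learner on perturbed objectives, so it needs the features and labels. It releases a noisy average of the hypotheses, and this average steers the next batch. Our main technical result is that a polylogarithmic number of such releases locates a near-optimal hypothesis (Theorem 4). We deduce the fair learning guarantee (Theorem 5), prove a lower bound (Theorem 6), and extend the guarantee to whole-record privacy (Corollary 7).

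Section II reviews earlier work, and Section III fixes notation. Section IV gives the algorithms, Section V states their guarantees, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

### A. Fairness Measure

Following [1], we constrain the covariance between a prediction and a demographic indicator. For randomized binary classifiers, this is statistical parity up to normalization. Restricting it to each label gives equalized odds [6]. As in the reduction of Agarwal et al. [7], we compete with the best fair mixture of hypotheses and access the class through weighted classification.

### B. Fair Learning with Private Demographic Data

The closest work is by Jagielski et al. [8], who introduced differential privacy for the demographic attribute in fair learning. Their general learner has a privacy term of order $\sqrt{d/(\varepsilon n)}$. Its learning step must itself be private, and their analysis uses the exponential mechanism for that step. Their post-processing method needs demographics at prediction time and competes only with modifications of a given classifier.

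Mozannar et al. [9] use locally randomized demographics, with errors of order $1/(\varepsilon\sqrt n)$. Kilbertus et al. [10] use secure computation, which does not limit what the final model reveals. Lowy et al. [11] prove convergence to stationary points for smooth models. Xue and Yu [12] study a federated setting.

### C. Oracle-Efficient Private Learning

Neel, Roth and Wu [13] assume that $p$ known points distinguish all hypotheses, and obtain error $\tilde O(p^{3/2}/(\varepsilon n))$. Block and Shetty [14] improve on this under a quantitative separation condition, with polynomial dependence on the separation. Our error depends on separation only through logarithms.

With public unlabeled data, inefficient algorithms need $\tilde O(d/\alpha^2+d/(\alpha\varepsilon))$ private records [5], [15]. Block et al. [16] gave oracle-efficient algorithms that need polynomially more records. Their results also cover distribution shift and $\delta=0$, which ours do not.

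We borrow several ideas. Gaussian perturbations stabilize optimizers in [14], [16], and Gaussian smoothing of a maximum is studied in [17], [18]. Our outer loop follows iterative localization in private convex optimization [19]. Our inner loop is inspired by Eldan's stochastic localization [20]. The new ingredient is this inner loop and its analysis, which make localization work on a nonconvex set at a cost linear in the logarithm of its size.

## III. Notations

The records are $(x_i,s_i,y_i)$ for $i=1,\dots,n$, with $n\ge2$. Here $x_i$ is a feature vector, $s_i$ is the demographic information, and $y_i\in\{\pm1\}$ is the label. The class $\mathcal H$ consists of $\pm1$-valued functions of $x$ and has VC dimension $d\ge1$.

We identify a mixture of hypotheses with its mean $f\in\operatorname{conv}\mathcal H$. Its training error is
$$\operatorname{er}(f)=\frac1{2n}\sum_i\big(1-y_if(x_i)\big).$$

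There are $M\ge1$ fairness constraints. Constraint $\ell$ has a fixed set $\mathcal S_\ell$ of demographic values and a fixed set $\mathcal C_\ell$ of pairs $(x,y)$. Let $I_\ell=\{i:(x_i,y_i)\in\mathcal C_\ell\}$, and let $\pi_\ell$ be the fraction of $I_\ell$ with $s_i\in\mathcal S_\ell$. Define
$$\operatorname{cov}_\ell(f)=\frac1n\sum_{i\in I_\ell}f(x_i)\big(\mathbf 1[s_i\in\mathcal S_\ell]-\pi_\ell\big)\in[-\tfrac12,\tfrac12].$$
When $I_\ell$ contains every record, the statistical parity gap equals $|\operatorname{cov}_\ell(f)|/(2\pi_\ell(1-\pi_\ell))$.

For $\rho\in[0,1]$, we call $f$ *$\rho$-fair* if $|\operatorname{cov}_\ell(f)|\le\rho$ for all $\ell$. Let $\mathrm{OPT}$ be the least error of a $\rho$-fair mixture. Accuracy statements assume that such a mixture exists, as it does when $\mathcal H$ contains a constant.

An *oracle* takes finitely many points $x'_i$ with real weights $c_i$ and returns an exact maximizer of $\sum_ic_ih(x'_i)$ over $\mathcal H$. It keeps no state between calls.

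An algorithm is *$(\varepsilon,\delta)$-private* if the probability of any output event on one input is at most $e^\varepsilon$ times its probability on a neighboring input, plus $\delta$. For *demographic privacy*, neighbors differ in one $s_i$. For *whole-record privacy*, they differ in one record. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants. The notation $\tilde O$ hides polylogarithmic factors in all parameters, including $1/\delta$. We assume exact real arithmetic and Gaussian sampling.

## IV. An Oracle-Efficient Private Fair Learning Framework

We write DC for the data center and TP for the third party. DC sends the features and labels to TP. Everything that TP sends back is covered by the privacy guarantee.

### A. Private Selection

Let $U$ be a public finite set of unit vectors, with $\log|U|\le D$ and $D\ge1$. TP holds a score $q:U\to\mathbb R$ of *sensitivity one*, meaning that each $q(u)$ changes by at most $1$ between neighboring inputs. A public number $\Lambda\ge2$ satisfies
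$$|q(u)-q(u')|\le\Lambda|u-u'|^2\qquad\text{for all }u,u'\in U.\tag{1}$$
We assume that for any vector $c$ we can maximize $q(u)+\langle c,u\rangle$ over $U$, and likewise $\langle c,u\rangle$. Put
$$J=\lceil\log_2\Lambda\rceil,\qquad A=51J^2.$$

**Algorithm 1: Private Selection**

*Input:* score $q$, scale $\mu\in(0,1]$, batch size $R$. All vectors $\xi,g_r,\zeta_k$ below are fresh standard Gaussians.

1. DC picks any $a\in U$.
2. For $j=0,\dots,J-1$, with $\lambda=2^j$:
   - (a) DC publishes $a$ and $\xi$. Set $b_{-1}=0$ and
   $$P(u)=\mu q(u)-\lambda|u-a|^2+\sqrt{A\lambda}\,\langle\xi,u-a\rangle.$$
   - (b) For $k=0,\dots,j$, with $t=2^k$, TP secretly computes
   $$u_{k,r}\in\arg\max_{u\in U}\big\{P(u)+\langle t\,b_{k-1}+\sqrt t\,g_r,\;u\rangle\big\},\qquad r=1,\dots,R.$$
   It forms $m_k=\frac1R\sum_ru_{k,r}$ and sends only $b_k=m_k+\zeta_k/\sqrt t$.
   - (c) DC replaces $a$ by a maximizer of $\langle b_j,u\rangle$ over $U$.
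3. Output $a$.

Since $|u|=1$, the penalty $\lambda|u-a|^2$ is affine on $U$. Every maximization therefore has one of the two permitted forms.

The outer loop confines the search to smaller and smaller neighborhoods of $a$. The difficulty is that an average of good candidates may be far from all of them, in which case it does not identify a smaller neighborhood.

The inner loop resolves this. The public perturbation $\xi$ breaks near-ties, so the first batch is concentrated, although its average must be released with heavy noise. Each later batch is pulled toward the previous release. This pull keeps the batch concentrated under a larger secret perturbation, which in turn permits a more precise release.

If TP sends at most $T$ noisy messages in total, we use
$$\mu=\frac{\varepsilon}{6\sqrt{T\log(2/\delta)}},\qquad R=\big\lceil 8\cdot2^J\mu^{-2}\log(8T/\delta)\big\rceil.\tag{2}$$

### B. Private Fair Classification

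Let $K=2M+1$, let $e_1$ be the first basis vector of $\mathbb R^K$, and define
$$z(f)=\big(\operatorname{er}(f),\ \operatorname{cov}_1(f)-\rho,\ -\operatorname{cov}_1(f)-\rho,\ \dots,\ -\operatorname{cov}_M(f)-\rho\big).$$
We take
$$U=\big\{(h(x_1),\dots,h(x_n))/\sqrt n:\ h\in\mathcal H\big\},\qquad D=d\log(n+1),\qquad\Lambda=n.$$
For a failure probability $\beta\in(0,1)$, put
$$L=\log\frac{8nM}\beta,\quad T_0=\lceil4K\log(7n)\rceil,\quad N=\Big\lceil\log_2\frac{3T_0}\beta\Big\rceil,\quad T=T_0N(J^2+1).$$
Choose $\mu$ and $R$ by (2). For a sufficiently large absolute constant $C_0$, set
$$\eta=C_0\,\frac{L^4d+\sqrt{ML}}{\mu n}.\tag{3}$$

**Algorithm 2: Private Fair Learning**

Let $\Omega$ be the probability simplex in $\mathbb R^K$. For $r=1,\dots,T_0$:

1. DC picks an approximate centroid $w_r$ of $\Omega$.
2. The parties run Algorithm 1 independently $N$ times with score $q=-\frac n4\langle w_r,z\rangle$. DC converts each output to a hypothesis $h$ by an oracle call. TP sends $\hat z=z(h)+\frac{4\sqrt K}{\mu n}g$, with $g$ a fresh standard Gaussian.
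3. DC keeps the pair $(h_r,\hat z_r)$ with the smallest $\langle w_r,\hat z\rangle$.
4. Let $\tau_r$ be the least $\tau\in[0,1]$ with $\langle w_r,\hat z_r-\tau e_1\rangle\le2\eta$, or $1$ if there is none. Set $v_r=\hat z_r-\tau_re_1$.
5. If a convex combination $\sum_{i\le r}p_iv_i$ has all coordinates at most $3\eta$, output $f=\sum_{i\le r}p_ih_i$ and stop.
6. Otherwise, replace $\Omega$ by $\{w\in\Omega:\langle w,v_r\rangle>2\eta\}$.

If the loop finishes without stopping, output $h_1$. The output does not use demographics at prediction time.

## V. Theoretical Analysis

### A. Preliminaries

Besides standard VC theory and McDiarmid's inequality, we use two published results.

*Gaussian composition* [21]. Consider $T$ adaptively chosen vector queries, each released with spherical Gaussian noise. Suppose that each has Euclidean sensitivity at most $\nu$ times the standard deviation of a noise coordinate. Then for every $\delta'\in(0,1)$, the transcript is $(\varepsilon',\delta')$-private with
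$$\varepsilon'=T\nu^2/2+\nu\sqrt{2T\log(1/\delta')}.$$

*Approximate centroids* [22]. In a full-dimensional polytope, a randomized algorithm finds a point such that every closed halfspace containing it contains at least a quarter of the volume. Its time is polynomial in the size of the polytope's description, the logarithm of the ratio of its outer and inner radii, and the logarithm of the inverse failure probability. Step 1 of Algorithm 2 uses this with failure probability $\beta/(3T_0)$.

We also need a Gaussian form of the offset maximal inequality of [23].

**Lemma 1.** *Let $g$ be a standard Gaussian vector. For any fixed vector $a$, any $\theta\ge0$ and any $b>0$,*
$$\mathbb E\max_{u\in U}\big\{\theta\langle g,u-a\rangle-b|u-a|^2\big\}\le\frac{\theta^2D}{2b}.$$

### B. Theoretical Properties on Private Selection

A single maximizer can jump when one record changes, but the mean of the perturbed maximizers moves very little. This gives privacy.

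**Lemma 2.** *Suppose TP sends at most $T$ adaptively chosen messages, with parameters (2). Suppose each is either a message $b_k$ of Algorithm 1 for a score of sensitivity one, or a Gaussian release with sensitivity-to-noise ratio at most $\mu$. Then the transcript is $(\varepsilon,\delta)$-private.*

For accuracy, write $Q=\mu q$ and $Q^*=\max_UQ$. We measure the quality of a center $a$ by
$$\Delta(a,\lambda)=\min_{u\in U}\big\{Q^*-Q(u)+\lambda|u-a|^2\big\}.$$
The next lemma is the core of the paper. It says that one stage doubles the penalty at a cost that does not depend on the penalty or on the ambient dimension.

**Lemma 3.** *If a stage of Algorithm 1 starts at $a$ with penalty $\lambda$ and ends at $a'$, then*
$$\mathbb E\,\Delta(a',2\lambda)\le(1+1/J)\,\Delta(a,\lambda)+3AD.$$

Iterating it gives the selection theorem.

**Theorem 4.** *In the setting of Section IV-A, the output of Algorithm 1 satisfies*
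$$\mathbb E\big[\max\nolimits_Uq-q(a)\big]\le430\,J^3D/\mu.\tag{4}$$
*With $T=J^2$ in (2), the algorithm is $(\varepsilon,\delta)$-private, makes $\tilde O(\Lambda/\varepsilon^2)$ optimization calls, and has expected error at most*
$$C\,\frac D\varepsilon\,J^4\sqrt{\log(2/\delta)}.$$

The exponential mechanism has expected error $O(D/\varepsilon)$. Theorem 4 matches this up to logarithms, without counting or enumerating $U$. The score need not be linear or concave.

For example, suppose that $p$ public points distinguish all members of $\mathcal H$. Represent each hypothesis by its normalized predictions on these points, and let $q$ be minus its number of training mistakes. We may take $\Lambda=np$. The expected excess training error under whole-record privacy is then $\tilde O(\log|\mathcal H|/(\varepsilon n))$. Since $\log|\mathcal H|\le p$, this improves the polynomial dependence on $p$ in [13].

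### C. Theoretical Properties on Model Fairness and Error

**Theorem 5.** *For every binary class of VC dimension $d$ with an exact oracle, the transcript of Algorithm 2 has $(\varepsilon,\delta)$ demographic privacy. The algorithm makes $\tilde O(M^2n/\varepsilon^2)$ oracle calls and otherwise runs in polynomial time. If a $\rho$-fair mixture exists, then with probability at least $1-\beta$,*
$$\operatorname{er}(f)\le\mathrm{OPT}+\alpha\qquad\text{and}\qquad\max_\ell|\operatorname{cov}_\ell(f)|\le\rho+\alpha,\tag{5}$$
*where*
$$\alpha=C\,\frac{\sqrt M\,d+M}{\varepsilon n}\,L^6\sqrt{\log(2/\delta)}.$$

The theorem allows $\rho=0$ and needs no margin, strict feasibility or bound on Lagrange multipliers. For constant $M$, its rate cannot be improved beyond logarithmic factors, whatever the class.

**Theorem 6.** *Let $\mathcal H$ have VC dimension $d\ge4$. Let $\delta\le\varepsilon\le1/32$ and $\rho\le1/4$, and let $n\ge d/\varepsilon$ be even. Consider the single constraint given by the covariance with a binary $s$ over all records. Suppose an algorithm has $(\varepsilon,\delta)$ demographic privacy and outputs a $[-1,1]$-valued function. If it achieves (5) with probability at least $3/4$ on every data set that has a $\rho$-fair mixture, then*
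$$\alpha\ge\frac d{1280\,\varepsilon n}.$$

### D. Theoretical Properties on Generalization

Population error and covariance are defined by replacing sample averages with expectations.

**Corollary 7.** *Suppose that the records are i.i.d., that an exact oracle is available, and that a population $\rho$-fair mixture exists. For $\alpha\in(0,1/2)$, a sample of size*
$$n=\tilde O\Big(\frac d{\alpha^2}+\frac{\sqrt M\,d+M}{\alpha\varepsilon}\Big)$$
*suffices to achieve the population version of (5) with probability $1-\beta$, using polynomial time and polynomially many oracle calls, in each of two settings:*

1. *with $(\varepsilon,\delta)$ demographic privacy;*
2. *with $(\varepsilon,\delta)$ whole-record privacy, when a curator holds the records and $O((d\log(1/\alpha)+\log(2/\beta))/\alpha)$ independent unlabeled points from the same feature distribution are public.*

Taking $M=1$ and $\rho=1$ makes the constraint vacuous. Part 2 then gives oracle-efficient agnostic learning with the sample sizes of the inefficient methods [5], [15], up to logarithms and with $\delta>0$.

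## VI. Conclusion

We showed that an exact non-private learner for any binary VC class can be turned into a private fair learner with polynomial overhead. For a constant number of constraints, the privacy cost is $\tilde O(d/(\varepsilon n))$, which matches our lower bound. The conversion rests on a selection algorithm that replaces the exponential mechanism by repeated optimization.

The result has limits. Privacy, as well as accuracy, relies on the oracle being exact. We do not obtain $\delta=0$, and we do not claim that the dependence on $M$ is optimal. The constants and logarithmic factors are large, and we have not evaluated the method experimentally.

## Appendix

### A. Proof of Lemma 1

The case $\theta=0$ is immediate. Otherwise, let $X_u$ be the expression being maximized and put $\gamma=2b/\theta^2$. Then
$$\mathbb Ee^{\gamma X_u}=\exp\big((\gamma^2\theta^2/2-\gamma b)|u-a|^2\big)=1.$$
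Jensen's inequality gives $\mathbb E\max_uX_u\le\gamma^{-1}\log\sum_u\mathbb Ee^{\gamma X_u}\le D/\gamma$. ∎

### B. Proof of Lemma 2

Fix the transcript before a message $b_k$. The vector
$$c=2\lambda a+\sqrt{A\lambda}\,\xi+t\,b_{k-1}$$
is then fixed. Let $F(v)=\max_u\{\mu q(u)+\langle v,u\rangle\}$. This function is Lipschitz. For almost every $v$, the maximizer is unique and equals $\nabla F(v)$. By Gaussian integration by parts, the conditional mean of $m_k$ is
$$\bar m=\mathbb E\,\nabla F(c+\sqrt t\,g)=t^{-1/2}\,\mathbb E\big[g\,F(c+\sqrt t\,g)\big].$$

Let $F'$ and $\bar m'$ correspond to a neighboring input. We have $|F-F'|\le\mu$ everywhere. For every unit vector $e$, it follows that
$$|\langle e,\bar m-\bar m'\rangle|\le\mu t^{-1/2}\,\mathbb E|\langle e,g\rangle|\le\mu/\sqrt t.$$
Hence $|\bar m-\bar m'|\le\mu/\sqrt t$.

Next we bound the sampling error. Conditionally on the past, $m_k$ averages $R$ independent unit vectors, so $\mathbb E|m_k-\bar m|\le R^{-1/2}\le\mu/(2\sqrt t)$. Changing one vector changes this norm by at most $2/R$. McDiarmid's inequality gives
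$$\Pr\big[|m_k-\bar m|>\mu/\sqrt t\big]\le\exp\big(-R\mu^2/(8t)\big)\le\delta/(8T).$$

For the analysis, consider a modified algorithm that replaces $m_k$ by $\bar m$ whenever this event occurs. Its transcript is within total variation distance $\delta/8$ of the real one.

Fix all the secret vectors $g_r$, which are independent of the data. The modified average is always within $\mu/\sqrt t$ of $\bar m$, so its sensitivity is at most $3\mu/\sqrt t$. Its noise has standard deviation $1/\sqrt t$. Gaussian composition with $\nu=3\mu$ and $\delta'=\delta/2$ gives
$$\varepsilon'\le\frac{\varepsilon^2}{8\log(2/\delta)}+\frac\varepsilon{\sqrt2}\le\varepsilon.$$
This guarantee survives averaging over the $g_r$. The real transcript is therefore private with parameters $\varepsilon$ and $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$. ∎

### C. Proof of Lemma 3

Fix $a$ and $\lambda=2^j$. All expectations are over the randomness of this stage, including $\xi$. Write
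$$\Delta=\Delta(a,\lambda),\qquad\sigma^2=A\lambda,\qquad P^*=\max_UP,\qquad\kappa=\frac{\Delta+2AD}{2A\lambda}.$$
We track the suboptimality and the spread of each batch:
$$G_k=\mathbb E\big[P^*-P(u_{k,1})\big],\qquad V_k=\mathbb E\big[1-|m_k|^2\big].$$
The members of a batch are exchangeable, so $G_k$ is unchanged if $u_{k,1}$ is replaced by another member. Since they are unit vectors,
$$1-|m_k|^2=\frac1R\sum_r|u_{k,r}-m_k|^2=\frac1{2R^2}\sum_{r,r'}|u_{k,r}-u_{k,r'}|^2.\tag{6}$$

*Step 1: further noise raises the maximum by little.* For $\theta\ge0$, define
$$\Phi(\theta)=\mathbb E\max_u\big\{Q(u)-\lambda|u-a|^2+\theta\langle g,u-a\rangle\big\}.$$
This function is convex, and $\Phi(\sigma)=\mathbb EP^*$. Evaluating at the point that attains $\Delta$ gives a lower bound, and Lemma 1 gives an upper bound:
$$Q^*-\Delta\le\Phi(\theta)\le Q^*+\theta^2D/(2\lambda).\tag{7}$$
In particular, $\Phi(2\sigma)-\Phi(\sigma)\le\Delta+2AD$.

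Let $Z\sim\mathcal N(0,vI)$ be independent of $\xi$, with $v\le2\sigma^2$. Then $\sqrt{\sigma^2+v}=(1+\gamma)\sigma$ for some $0\le\gamma\le v/(2\sigma^2)\le1$. Using $\mathbb E\langle Z,a\rangle=0$ and convexity on $[\sigma,2\sigma]$, we get
$$\mathbb E\max_u\{P(u)+\langle Z,u\rangle\}=\Phi\big(\sqrt{\sigma^2+v}\big)\le\mathbb EP^*+\kappa v.\tag{8}$$

If $v\le3\lambda$, then $4v\le2\sigma^2$, so (8) applies to $2Z$. For any random $u\in U$, even one depending on $Z$, this yields
$$\mathbb E\langle Z,u\rangle\le\tfrac12\,\mathbb E[P^*-P(u)]+2\kappa v.\tag{9}$$

*Step 2: the first batch is concentrated.* The point $u_{0,1}$ maximizes $P(u)+\langle g_1,u\rangle$. Compare it with a maximizer of $P$, which is independent of $g_1$, and apply (9) with $v=1$:
$$G_0\le\mathbb E\langle g_1,u_{0,1}\rangle\le G_0/2+2\kappa.$$
Thus $G_0\le4\kappa$.

Let $u,u'$ be two members of the first batch, and let $g$ be a fresh standard Gaussian. We use $\max(X,Y)=(X+Y+|X-Y|)/2$. By symmetry of $g$ and convexity, every real $c$ satisfies
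$$\mathbb E_g|c+\langle g,u-u'\rangle|\ge\sqrt{2/\pi}\,|u-u'|.$$
Together with (8), this gives
$$\mathbb EP^*+\kappa\ \ge\ \mathbb E\max\{P(u)+\langle g,u\rangle,\ P(u')+\langle g,u'\rangle\}\ \ge\ \mathbb EP^*-G_0+\frac{\mathbb E|u-u'|}{\sqrt{2\pi}}.$$
Hence $\mathbb E|u-u'|\le5\sqrt{2\pi}\,\kappa\le13\kappa$. Since $|u-u'|\le2$, identity (6) gives $V_0\le13\kappa$. Therefore
$$G_0+V_0\le17\kappa.\tag{10}$$

*Step 3: concentration survives each doubling.* Let $1\le k\le j$ and $t=2^k$. The point $u=u_{k,1}$ maximizes
$$P(u)+t\langle m_{k-1},u\rangle+\langle Z,u\rangle,\qquad Z=\sqrt{2t}\,\zeta_{k-1}+\sqrt t\,g_1.$$
Here $Z\sim\mathcal N(0,3tI)$ is independent of $\xi$ and of batch $k-1$. Compare $u$ with each member of that batch, average, and take expectations. As $\mathbb E\langle Z,m_{k-1}\rangle=0$,
$$G_k\le G_{k-1}+t\,\mathbb E\big[\langle m_{k-1},u\rangle-|m_{k-1}|^2\big]+\mathbb E\langle Z,u\rangle.\tag{11}$$

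By exchangeability,
$$\mathbb E\langle m_{k-1},u\rangle=\mathbb E\langle m_{k-1},m_k\rangle\le\tfrac12\mathbb E|m_{k-1}|^2+\tfrac12\mathbb E|m_k|^2.$$
So the middle term of (11) is at most $t(V_{k-1}-V_k)/2$. By (9) with $v=3t\le3\lambda$, the last term is at most $G_k/2+6\kappa t$. Rearranging and multiplying by $2/t$, we obtain
$$\frac{G_k}{2^k}+V_k\le\frac{G_{k-1}}{2^{k-1}}+V_{k-1}+12\kappa.$$
Now use (10), $j\le J-1$ and $A=51J^2$:
$$G_j+\lambda V_j\le17J\kappa\lambda=\frac{\Delta+2AD}{6J}.\tag{12}$$

*Step 4: the new center is near the last batch.* Write $m=m_j$ and $\zeta=\zeta_j$, so that $b_j=m+\zeta/\sqrt\lambda$. Since $m\in\operatorname{conv}U$, we have $\langle b_j,a'-m\rangle\ge0$. Also $2\langle m,m-a'\rangle=|a'-m|^2-(1-|m|^2)$. Combining these facts,
$$|a'-m|^2\le1-|m|^2+\frac2{\sqrt\lambda}\langle\zeta,a'-m\rangle.$$
Subtract $\frac12|a'-m|^2$ from both sides. Apply Lemma 1 conditionally on $m$, with $\theta=2/\sqrt\lambda$ and $b=1/2$. This gives $\mathbb E|a'-m|^2\le2V_j+8D/\lambda$. By (6),
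$$\mathbb E\,\frac1R\sum_r|u_{j,r}-a'|^2=V_j+\mathbb E|m-a'|^2\le3V_j+8D/\lambda.\tag{13}$$

*Step 5: the last batch has a high score.* By definition,
$$Q(u)=P(u)-\big[\sigma\langle\xi,u-a\rangle-\lambda|u-a|^2\big].$$
Lemma 1 bounds the expected maximum of the bracket by $AD/2$. Using (7), for every $r$,
$$\mathbb E\,Q(u_{j,r})\ge\mathbb EP^*-G_j-AD/2\ge Q^*-\Delta-G_j-AD/2.\tag{14}$$

Finally, bound the minimum defining $\Delta(a',2\lambda)$ by the average over the last batch. Inequalities (13), (14) and then (12) give
$$\begin{aligned}\mathbb E\,\Delta(a',2\lambda)&\le\Delta+G_j+6\lambda V_j+AD/2+16D\\&\le\Delta+\frac{\Delta+2AD}J+AD/2+16D\\&\le(1+1/J)\Delta+3AD.\end{aligned}$$
∎

### D. Proof of Theorem 4

Initially $\Delta(a,1)\le4$, since $U$ has diameter at most $2$. Applying Lemma 3 to the $J$ stages in turn, the output satisfies
$$\mathbb E\,\Delta(a,2^J)\le(1+1/J)^J(4+3JAD)\le e\,(4+153J^3D)\le430J^3D.$$
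By (1) and $\mu\le1$, every $u$ has $Q(u)-Q(a)\le2^J|u-a|^2$. Thus $\Delta(a,2^J)=Q^*-Q(a)$, and dividing by $\mu$ proves (4).

TP sends $J(J+1)/2\le J^2$ messages, so Lemma 2 applies with $T=J^2$. There are $O(J^2R)$ optimization calls, and $2^J\le2\Lambda$. Substituting (2) gives the remaining claims. ∎

### E. Proof of Theorem 5

*Privacy.* Fix $h$. Suppose we add a record to a set $I_\ell$ of size $r\ge1$, on which $h$ has mean $\bar h$. The sum defining $n\operatorname{cov}_\ell(h)$ changes by
$$\frac r{r+1}\,\big(h(x)-\bar h\big)\big(\mathbf 1[s\in\mathcal S_\ell]-\pi_\ell\big),$$
which is at most $2$ in absolute value. For $r=0$, it does not change. Replacing a record is a removal followed by an addition. It therefore changes each coordinate of $nz(h)$ by at most $4$.

It follows that every score has sensitivity one and that every release $\hat z$ has sensitivity-to-noise ratio at most $\mu$. The set $U$ does not depend on demographics, and DC only post-processes messages. There are at most $T$ messages, so Lemma 2 applies.

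*Oracle calls.* Each score is affine in the predictions $h(x_i)$, with coefficients of absolute value at most $1/4$. Each maximization is therefore a single oracle call. Two patterns that differ in $r$ places have squared distance $4r/n$, and their scores differ by at most $r/2$. So (1) holds with $\Lambda=n$. Sauer's lemma gives $\log|U|\le D$. The number of calls is $O(TR)=\tilde O(M^2n/\varepsilon^2)$.

*Accuracy.* We have $\eta\ge1/n$. We prove (5) with $\alpha=4\eta$, and may assume $\eta\le1$, since the claim is otherwise trivial.

By (4), (3) and Markov's inequality, each run of Algorithm 1 satisfies
$$\langle w_r,z(h)\rangle\le\min_{h'\in\mathcal H}\langle w_r,z(h')\rangle+\eta\tag{15}$$
with conditional probability at least $1/2$. By the choice of $N$, every round has such a run, except with total probability $\beta/3$. By (3) and the Gaussian tail bound, all releases satisfy $\|\hat z-z(h)\|_\infty\le\eta$, except with probability $\beta/3$. The centroid computations fail with total probability at most $\beta/3$. Assume that none of these failures occurs.

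Let $f^*$ be an optimal $\rho$-fair mixture. Coordinatewise, $z(f^*)\le\mathrm{OPT}\cdot e_1$. Since $z$ is affine,
$$\langle w_r,\hat z_r\rangle\le\min_h\langle w_r,z(h)\rangle+2\eta\le\langle w_r,\mathrm{OPT}\cdot e_1\rangle+2\eta.$$
Thus $\tau_r\le\mathrm{OPT}$ and $\langle w_r,v_r\rangle\le2\eta$. Step 6 removes a closed halfspace containing $w_r$, or all of $\Omega$. It therefore multiplies the volume of $\Omega$ by at most $3/4$.

Suppose that the algorithm does not stop in round $r$. By the minimax theorem, some $w$ in the simplex has $\langle w,v_i\rangle>3\eta$ for all $i\le r$. We have $\|v_i\|_\infty\le3$. So for $\theta=\eta/7$ and every $w'$ in the simplex,
$$\langle(1-\theta)w+\theta w',\,v_i\rangle>3\eta-6\theta>2\eta.$$
After Step 6, the set $\Omega$ therefore contains a copy of the simplex scaled by $\theta\ge1/(7n)$.

This bounds the inner radius of $\Omega$ from below, so the centroid computations can be given a polynomial time limit. The test in Step 5 is a linear program. The scaled copy also shows that $\Omega$ has relative volume at least $(7n)^{-K}$. Since $(3/4)^{T_0}<(7n)^{-K}$, the algorithm stops within $T_0$ rounds.

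When it stops, coordinatewise,
$$z(f)\le\sum_ip_i(v_i+\tau_ie_1)+\eta\mathbf 1\le\mathrm{OPT}\cdot e_1+4\eta\mathbf 1.$$
This is (5). Finally, $T=O(ML^4)$, so (2) and (3) give the stated value of $\alpha$. ∎

### F. Proof of Theorem 6

Put $k=\lfloor d/2\rfloor-1\ge d/5$ and $b=2\lfloor1/(32\varepsilon)\rfloor$. Then
$$\frac1{32\varepsilon}\le b\le\frac1{16\varepsilon},\qquad kb\le\frac n{32}.$$
Choose shattered points $x_j^+,x_j^-$ for $j=0,\dots,k$, and let $n_0=n-2kb$. For $\theta\in\{\pm1\}^k$, build the following data set.

- For $j\ge1$, put $b$ records at each of $x_j^\pm$. Half of them have each label, and all have $s=(1\pm\theta_j)/2$.
- Put $n_0/2$ records at each of $x_0^\pm$, with $y=\pm1$ and $s=(1\pm1)/2$.

The mean of $s$ is $1/2$. Writing $u_j=(f(x_j^+)-f(x_j^-))/2\in[-1,1]$, we have
$$\operatorname{er}(f)=\frac12-\frac{n_0u_0}{2n},\qquad\operatorname{cov}(f)=\frac{n_0u_0}{2n}+\frac bn\sum_{j=1}^k\theta_ju_j.$$

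By shattering, some mixture has $u_j=-\theta_j$ for $j\ge1$ and $u_0=2(\rho n+kb)/n_0\le1$. Its covariance is $\rho$. Hence $\mathrm{OPT}\le1/2-\rho-kb/n$. Adding the two inequalities in (5) now shows that a successful output has
$$X:=\sum_{j=1}^k(1+\theta_ju_j)\le2\alpha n/b.$$
We always have $0\le X\le2k$. For uniform $\theta$, it follows that $\mathbb EX\le2\alpha n/b+k/2$.

On neighboring inputs, the output laws are within total variation distance $\varepsilon+\delta$. Flipping $\theta_j$ changes $2b$ demographic values and nothing else. It therefore changes the output law by at most $2b(\varepsilon+\delta)\le1/4$. Thus $\mathbb E[\theta_ju_j]\ge-1/4$, and $\mathbb EX\ge3k/4$.

The two bounds on $\mathbb EX$ give $\alpha\ge kb/(8n)\ge d/(1280\,\varepsilon n)$. ∎

### G. Proof of Corollary 7

It suffices to obtain accuracy $O(\alpha)$ with failure probability $O(\beta)$, and then rescale.

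*Part 1.* Let $\pi_\ell^\circ$ be the population value of $\pi_\ell$, and put $\phi_\ell=\mathbf 1_{\mathcal C_\ell}(\mathbf 1_{\mathcal S_\ell}-\pi_\ell^\circ)$. Then $\mathbb E\phi_\ell=0$, and the population covariance of $h$ is $\mathbb E[h\phi_\ell]$. The sample covariance differs from the sample mean of $h\phi_\ell$ by at most the absolute value of the sample mean of $\phi_\ell$.

Suppose that $n\ge C(d+\log(M/\beta))/\alpha^2$. By VC uniform convergence, with probability $1-\beta$, all errors and covariances on $\mathcal H$ are within $\alpha$ of their population values. The same then holds for mixtures.

Run Algorithm 2 with threshold $\min(1,\rho+\alpha)$. Every population $\rho$-fair mixture is feasible on the sample. Theorem 5 and uniform convergence give the claim.

*Part 2.* Let there be $p\ge2$ public points, and let $U$ consist of the normalized prediction patterns on them. For each $w$, define
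$$q(u)=\max\big\{-\tfrac n4\langle w,z(h)\rangle:\ h\in\mathcal H\text{ has pattern }u\big\}.$$
The sensitivity bound in Appendix E covers replacement of a whole record. So $q$, being a maximum of functions of sensitivity one, has sensitivity one.

One oracle call, on the private and public points together, maximizes $q(u)+\langle c,u\rangle$. The values of $q$ lie in an interval of length $n/4$, and distinct patterns have squared distance at least $4/p$. We may therefore take $\Lambda=np$ and $D=d\log(p+1)$, and replace $L$ by $\log(8npM/\beta)$.

The curator plays TP in Algorithm 2. Each selected pattern is converted to a hypothesis by an oracle call on the public points alone. All other steps of DC also use only public information and messages. Lemma 2 then gives whole-record privacy.

The disagreement sets of pairs of hypotheses form a class of VC dimension $O(d)$. By the net theorem [24], with probability $1-\beta$, any two hypotheses that agree on the public points disagree on population mass at most $\alpha$. By uniform convergence, except with further probability $\beta$, they disagree on at most $2\alpha n$ private records. Their vectors $z$ then differ by at most $4\alpha$ in each coordinate.

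Consequently, the conversion from patterns to hypotheses adds at most $4\alpha$ to the error in (15). We run Algorithm 2 with $\eta$ increased by $4\alpha$. The rest of Appendix E and the argument of Part 1 apply unchanged. ∎
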